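\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\eqdef}{\:\overset{\Delta}{=}\:}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Federated Diffusion without a Server:\\ Near-Tight Round Bounds for Linear-Span Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the federated form of asynchronous diffusion learning. Each of $K$ agents joins a round independently with its own probability, performs local updates, and exchanges the results with the other participants. No server is assumed to carry the model between rounds. For smooth strongly convex risks and every choice of the probabilities, we determine the number of rounds needed to reach high accuracy, up to logarithmic factors. The results concern linear-span algorithms with exact local gradients, known probabilities, and messages of unrestricted length. The lower bound allows any number of local updates. For a common probability $q$, condition number $\kappa$, and accuracy $\epsilon$, the count is $\big(1/q+\sqrt{\kappa}+\sqrt{\kappa}/(Kq^2)\big)\ln(1/\epsilon)$. On ill-conditioned problems, the speedup is therefore quadratic in the expected number of participants until that number reaches $\sqrt K$, where it saturates. For unequal probabilities, the bottleneck can be a group of intermediate size rather than the least active agent.
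\end{abstract}

\section{Introduction and Related Material}

Agents that learn a common model are rarely all available at once. Rizk, Yuan, and Sayed \cite{RYS24,RYS25} analyze a diffusion strategy in which agent $k$ takes part in a round with probability $q_k$ and runs several local updates before combining. They treat federated learning \cite{McMahan} as the fully connected instance: the participants average their models, and everyone else keeps an old one. Their theorem \cite[Theorem 1]{RYS24} states convergence to a neighbourhood of the solution, with a contraction factor that is set by the smallest probability $q_{\min}$ and is at best $1-q_{\min}/\kappa^2$. Here $\kappa$ is the condition number.

This model differs from the usual federated one in having no server. What is learned in one round reaches a later round only through agents that participate more than once. We ask how fast learning can be under this constraint, if the update and combination rules may be redesigned. Order the probabilities as $q_1\le\cdots\le q_K$ and define:
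\begin{align}\label{eq:Lambda}
\alpha_g\eqdef\Big(\sum_{k=1}^g q_k^2\Big)^{1/2},\qquad
\Lambda_g\eqdef\min\Big\{1,\ \alpha_g,\ \sum_{k=1}^K q_k\min\{q_k,\alpha_g\}\Big\}.
\end{align}
The quantity $\Lambda_g$ measures how often information can pass back and forth between the $g$ least active agents and the rest. We prove that, for small $\epsilon$ and up to logarithmic factors, the optimal number of rounds is $\cR\ln(1/\epsilon)$, where:
\begin{align}\label{eq:R}
\cR\eqdef\max_{1\le g\le K}\frac{1+\sqrt{\kappa g/K}}{\Lambda_g}.
\end{align}
This holds for all positive probabilities and arbitrarily heterogeneous risks. Optimality is within the class of linear-span algorithms with exact gradients, known probabilities, and unrestricted messages. For equal probabilities, $\cR$ has order $1/q+\sqrt\kappa+\sqrt\kappa/(Kq^2)$.

The closest results are of two kinds. Those of the first kind assume a server. If it sends the current model to $m$ sampled agents in each round, minibatch Katyusha \cite{Katyusha} needs $O(K/m+\sqrt{K\kappa}/m+\sqrt\kappa)$ rounds per unit of $\ln(1/\epsilon)$. Related lower bounds appear in \cite{WS16,Fan22}, local training is treated in \cite{5GCS}, and Hessian similarity in \cite{Wang26}. Glasgow and Wootters \cite{GW} let the agents compute at stale models, as they do in \cite{RYS24}. They observe that occasional quick returns of an agent speed up convergence, an observation that we also use.

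Results of the second kind need no server but rely on averaging across the whole network. Pairwise random gossip is accelerated in \cite{Even21}. For time-varying networks, the optimal worst-case count is $\chi\sqrt\kappa\ln(1/\epsilon)$, where $\chi$ measures the time needed to shrink disagreement by a constant factor \cite{Kovalev21}. In the present model that time is at least of order $1/q$. For large $\kappa$, our count improves on $\sqrt\kappa/q$ by the factor $\min\{Kq,1/q\}$, up to logarithms, and this factor can be as large as $\sqrt K$. To our knowledge, neither the term $\sqrt\kappa/(Kq^2)$ for $1/K\ll q\ll1/\sqrt K$ nor the characterization \eqref{eq:R} has appeared before.

Several ingredients are borrowed. The hard instance is Nesterov's chain \cite{Nesterov}, split between two sets of agents as in \cite{AS15,Scaman17}. The algorithm combines the negative momentum of \cite{Katyusha}, nested reference points as in \cite{SNVRG}, and the idea of querying different summands on different time scales from gradient sliding \cite{LanOuyang,ZhangJaillet}. Lemma~\ref{lem:spread} adapts the doubling argument for rumour spreading \cite{FG85}.

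The second section describes the model, proves the lower bound, and then constructs the matching algorithm. The third section evaluates \eqref{eq:R} in three cases.

\section{Asynchronous Federated Network}
\subsection{Problem Setup}

A network of $K\ge2$ agents seeks the model:
\begin{align}\label{eq:prob}
w^\star\eqdef\argmin_{w\in\mathbb R^M}J(w),\qquad J(w)\eqdef\frac1K\sum_{k=1}^KJ_k(w).
\end{align}
The target is the unweighted minimizer, even when the probabilities differ. We work under three assumptions.

\begin{assumption}[\textbf{Risk functions}]\label{as:risk}
Each $J_k$ is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient, with $\kappa\eqdef\delta/\nu\ge2$. \qed
\end{assumption}

\begin{assumption}[\textbf{Participation}]\label{as:part}
Agent $k$ participates in each round with probability $q_k$, independently across agents and rounds, where $0<q_1\le\cdots\le q_K\le1$. \qed
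\end{assumption}

\begin{assumption}[\textbf{Linear-span algorithms}]\label{as:alg}
Every agent starts with the zero vector. In a round, each participant $k$ first evaluates $\nabla J_k$ any finite number of times, at linear combinations of the vectors it holds, and stores the results. It then sends any finite collection of such combinations, and of scalars, to the other participants in one simultaneous exchange. Absent agents do nothing. The output $w_k$ of agent $k$ is a linear combination of its vectors. Agents may randomize, and they know $K,\nu,\delta$, the probabilities, the target accuracy, and the round index. \qed
\end{assumption}

The federated diffusion strategy of \cite{RYS24}, run from zero with exact gradients, belongs to this class for every step-size and every number $T$ of local updates. So do its variants with momentum or gradient tracking.

Let $R^\star(\epsilon)$ be the least number of rounds after which some such algorithm achieves, on every instance in every dimension:
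\begin{align}\label{eq:goal}
\mathbb P\Big(\max_k\|w_k-w^\star\|^2\le\epsilon\|w^\star\|^2\Big)\ge\frac34 .
\end{align}

Throughout, $c$, $C$, and the constants in $O(\cdot)$ and $\asymp$ are absolute. Note that $\Lambda_g$ is nondecreasing in $g$, and that $\Lambda_1=q_1\min\{1,\sum_kq_k\}\ge q_1^2$. We use three standard facts. A sum of independent Bernoulli variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ (the Chernoff bound). A binomial variable is at least the integer part of its mean with probability at least $1/2$. Finally, by \cite[Theorem 2.1.5]{Nesterov}:
\begin{align}\label{eq:coco}
\|\nabla J_k(v)-\nabla J_k(x)\|^2\le2\delta\big(J_k(v)-J_k(x)-\langle\nabla J_k(x),v-x\rangle\big).
\end{align}

\subsection{Lower-Bound Analysis}

Fix $g\le K/2$. Call agent $k$ \emph{slow} if $k\le g$, and \emph{fast} otherwise. We count alternations between the two sets with integer counters $P_k$. For an integer $n$, let $[n]_k$ be the least integer not below $n$ that is odd if $k$ is slow, and even if $k$ is fast. Initially $P_k=[0]_k$. In a round with participant set $\mathcal S$, the counters change as follows:
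\begin{align}\label{eq:counter}
P_k\leftarrow\Big[\max_{\ell\in\mathcal S}P_\ell\Big]_k,\qquad k\in\mathcal S .
\end{align}
Very active agents meet each other often, but those meetings produce no alternations. The next proof uses a potential that ignores them.

\begin{lemma}[\textbf{Rate of alternation}]\label{lem:alt}
After $R$ rounds, with probability at least $3/4$:
\begin{align}\label{eq:alt}
\max_kP_k\le9\Lambda_gR+\log_2(16K/q_1).
\end{align}
If $g=1$, then $\max_kP_k\le1+8\Lambda_1R$ also holds with probability at least $3/4$.
\end{lemma}

\begin{proof}
Fix a set $\cH$ of fast agents, called hubs. After each round, raise the counters of all hubs to their maximum $U$, which is even. Since \eqref{eq:counter} is monotone, this only increases the counters. Let $p$ be the probability that some hub participates in a round. If $\cH$ is empty, set $U=p=0$. Below, $k$ and $\ell$ range over the agents outside $\cH$. Define:
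\begin{align}
Q\eqdef\sum_kq_k^2,\quad Y_k\eqdef\max\{2^{P_k}-2^U,0\},\quad Y\eqdef\sum_kq_kY_k,\quad Z\eqdef p2^U+\sum_kq_k2^{P_k}.
\end{align}
Let $\chi_k$ indicate that $k$ participates in the next round, and let $\chi_{\cH}$ indicate that some hub does. Put $Z_k\eqdef\chi_{\cH}2^U+\sum_{\ell\ne k}\chi_\ell2^{P_\ell}$. With primes marking updated values, we claim:
\begin{align}
2^{P_k'}&\le2^{P_k}+2\chi_kZ_k,\label{eq:d1}\\
2^{U'}&\le2^U+3\chi_{\cH}\sum_\ell\chi_\ell Y_\ell,\label{eq:d2}\\
Y_k'&\le Y_k+3\chi_k\sum_{\ell\ne k}\chi_\ell Y_\ell+\mathbf 1_{\{k\le g\}}\chi_kZ_k.\label{eq:d3}
\end{align}
A counter that changes in \eqref{eq:counter} exceeds the old counter of another participant by at most one, which gives \eqref{eq:d1}. If $P_\ell>U$, then $Y_\ell\ge2^U$ and so $2^{P_\ell+1}-2^U\le3Y_\ell$, which gives \eqref{eq:d2}.

For \eqref{eq:d3}, note that $U'\ge U$, so the claim holds if $P_k$ is unchanged. Otherwise $P_k'=[P]_k$, where $P$ is the old counter of another participant. If $P>U$, that participant is some $\ell\notin\cH$ and $Y_k'\le3Y_\ell$. If $P<U$, then $Y_k'=0$. If $P=U$, then $Y_k'=0$ when $k$ is fast, and $Y_k'\le2^U\le Z_k$ when $k$ is slow.

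Taking expectations given the current counters, we obtain:
\begin{align}
\E Z'\le(1+2Q)Z+3p^2Y,\qquad \E Y'\le(1+3Q)Y+\alpha_g^2Z .
\end{align}
Hence $V\eqdef Z+pY/\alpha_g$ satisfies $\E V'\le(1+3\sigma)V$, where $\sigma\eqdef Q+p\alpha_g$. Initially $V\le1+2K+\sqrt g\le4K$. At all times $V\ge q_12^{P}$ for the counter $P$ of any agent, including a hub. By Markov's inequality, with probability at least $3/4$ every counter after $R$ rounds is at most $3\sigma R/\ln2+\log_2(16K/q_1)$.

We now choose $\cH$ according to which term attains the minimum in \eqref{eq:Lambda}. If $\Lambda_g=1$, the deterministic bound $R+1$ suffices. If $\Lambda_g=\alpha_g$, let all fast agents be hubs, so that $\sigma\le\alpha_g^2+\alpha_g\le2\Lambda_g$. Otherwise, let the hubs be the agents whose probability exceeds $\alpha_g$. These are all fast, and $p$ is at most the sum of their probabilities, so $\sigma\le\Lambda_g$. Since $6/\ln2<9$, this proves \eqref{eq:alt}.

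For $g=1$, let all fast agents be hubs. Then $P_1\le U+1$ at all times. The value $U$ grows by at most $2$ in a round, and only if agent $1$ meets another agent. That event has probability at most $\Lambda_1$, so Markov's inequality gives the last claim.
\end{proof}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Under Assumptions \ref{as:risk}--\ref{as:alg}, and for $\epsilon\le(q_1/(K\kappa))^C$:
\begin{align}\label{eq:lower}
R^\star(\epsilon)\ge c\left(\frac1{\Lambda_1\ln K}+\max_{K/\kappa\le g\le K}\frac{\sqrt{\kappa g/K}}{\Lambda_g}\right)\ln\frac1\epsilon .
\end{align}
In particular, $R^\star(\epsilon)$ is at least a constant multiple of $\cR\ln(1/\epsilon)/\ln K$. Quadratic risks suffice for the bound.
\end{theorem}

\begin{proof}
Fix $g\le K/2$ and let $\omega\eqdef(\delta-\nu)g/(2K)$. Define $\theta>0$ by $2\cosh\theta-2=\nu/\omega$. Since $\theta^2\le\nu/\omega$ and $e^\theta\le2+\nu/\omega$:
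\begin{align}\label{eq:theta}
\theta\le\min\Big\{2\sqrt{K/(\kappa g)},\ \ln(3K)\Big\}.
\end{align}
Write $w(n)$ for the $n$th coordinate of $w$, with the convention $w(0)=1$. Let $\phi_n(w)=\frac12(w(n)-w(n+1))^2$ for $0\le n<M$, and $\phi_M(w)=\frac12(1-e^{-\theta})w(M)^2$. Consider the risks:
\begin{align}
J_k(w)=\frac\nu2\|w\|^2+
\begin{cases}
\frac{\omega K}{g}\sum_{n\text{ even}}\phi_n(w),&k\le g,\\[1mm]
\frac{\omega K}{K-g}\sum_{n\text{ odd}}\phi_n(w),&k>g.
\end{cases}
\end{align}
Terms of equal parity involve disjoint coordinates, so each sum has Hessian between $0$ and $2I$. Both coefficients are at most $(\delta-\nu)/2$, and therefore Assumption~\ref{as:risk} holds. The average risk is $\frac\nu2\|w\|^2+\omega\sum_n\phi_n$, and substitution shows that its gradient vanishes at $w^\star(n)=e^{-\theta n}$.

Let $E_P$ be the span of the first $P$ coordinate vectors. On $E_P$, only the term $\phi_P$ can have a gradient outside $E_P$. Thus $\nabla J_k$ maps $E_{[n]_k}$ into itself for every $n$. By induction over the rounds, all vectors of agent $k$ lie in $E_{P_k}$, however many local updates it performs. If $w\in E_n$ and $M\ge2n$, then:
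\begin{align}
\|w-w^\star\|^2\ge e^{-2\theta n}\sum_{m=1}^{M-n}e^{-2\theta m}\ge\frac12e^{-2\theta n}\|w^\star\|^2 .
\end{align}
Suppose that \eqref{eq:goal} holds after $R$ rounds. Let $n$ be the integer part of either bound in Lemma~\ref{lem:alt}, and take $M\ge2n$. Two events of probability at least $3/4$ intersect, so:
\begin{align}\label{eq:need}
2\theta n\ge\ln\frac1{2\epsilon}.
\end{align}

For $g=1$, the second bound of the lemma and $\theta\le\ln(3K)$ give the first term of \eqref{eq:lower}. For $K/\kappa\le g\le K/2$, and also for $g=\lfloor K/2\rfloor\ge K/3$, we have $\theta\le3$. In these cases \eqref{eq:alt} and \eqref{eq:need} give $18\theta\Lambda_gR\ge\frac12\ln(1/\epsilon)$ once $C$ is large. By \eqref{eq:theta}, this is the term of index $g$ in \eqref{eq:lower}. Each term with $g>K/2$ is at most $\sqrt3$ times the term of index $\lfloor K/2\rfloor$, because $\Lambda_g$ is nondecreasing.

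Finally, a term of \eqref{eq:R} with $g<K/\kappa$ is at most $2/\Lambda_1$, and any other term is at most $2\sqrt{\kappa g/K}/\Lambda_g$. This gives the bound in terms of $\cR$.
\end{proof}

The counters depend only on who participates. The lower bound therefore holds even if the agents know the whole participation schedule in advance.

\subsection{Communication Analysis}

We now build a matching algorithm. This subsection shows that the agents can act as though a coordinator were sending them gradient queries. The next one specifies which queries to send. Set:
\begin{align}
H\eqdef\lfloor\log_2K\rfloor+1,\qquad \lambda\eqdef\ln\frac{K\kappa\ln(1/\epsilon)}{q_1},\qquad L\eqdef\lceil C_0\lambda\rceil ,
\end{align}
where $\epsilon\le1/(K\kappa)$ and $C_0$ is a large constant, fixed last. In particular, $L\ge H\ge2$.

\medskip\noindent{\bf Flags and records.}
In each round, agent $k$ raises a \emph{carrier flag} with probability $q_k/2$, and each of $2H$ \emph{line flags} with probability $q_k/(4H)$. All flags are independent, and only participants raise them. To arrange this, let $\pi\le q_k$ be the probability that at least one flag is up. When the agent participates, with probability $\pi/q_k$ it draws its flags conditioned on at least one being up. Otherwise it raises none.

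Each exchange creates a record of the round index, the flags, and any answers to queries. Participants forward all the records they hold. Round $i$ \emph{reaches} round $i'>i$ if the participants of $i'$ obtain all records held by those of $i$ at the end of round $i$.

A round is a \emph{$j$-meeting} if one of the $j$ most active agents raises its carrier flag. Each of these agents does so with probability at least $r_j\eqdef q_{K-j+1}/2$. The probability $\rho_j$ of a $j$-meeting is nondecreasing in $j$ and satisfies $\rho_j\ge\frac12\min\{1,jr_j\}$.

\begin{lemma}[\textbf{Spreading between meetings}]\label{lem:spread}
Fix $j$ and two rounds with $i'-i\ge CL^2(1+1/(jr_j^2))$. Outside an event that depends only on the carrier flags and has probability at most $3Ke^{-L/8}$, if both rounds are $j$-meetings, then $i$ reaches $i'$.
\end{lemma}

\begin{proof}
Consider only the $j$ most active agents and their carrier flags, and write $r=r_j$. The informed set $I$ starts as the set flagged in round $i$. Whenever a member of $I$ is flagged, all flagged agents join $I$. It suffices to show that a member of $I$ is flagged in round $i'$.

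Let $b\eqdef\max\{1,\lfloor jr/2\rfloor\}$. While $|I|\le j/2$, at least $b$ uninformed agents are flagged in a round with probability at least $jr/(8b)$. For $jr\ge2$ this follows from the binomial fact stated earlier, and for $jr<2$ from $1-e^{-jr/2}\ge jr/4$. Thus, while $s\le|I|\le j/2$, a round adds at least $b$ agents with conditional probability at least:
\begin{align}
p_s\eqdef\frac{jr}{16b}\min\{1,sr\}.
\end{align}
By the Chernoff bound, except with probability $e^{-L/8}$, the size of $I$ reaches $2s$ or exceeds $j/2$ within the following number of rounds:
\begin{align}\label{eq:double}
\left\lceil\frac{2\lceil s/b\rceil+L}{p_s}\right\rceil\le1+\frac{16}{jr}(2s+3Lb)\Big(1+\frac1{sr}\Big).
\end{align}
If $jr\ge L$, the initial size is at least $s_0\eqdef b$, except with probability $e^{-L/8}$. If $jr<L$, it is at least $s_0\eqdef1\ge b/L$, since $i$ is a $j$-meeting.

Apply \eqref{eq:double} for $s=s_0,2s_0,4s_0,\ldots$, as long as $s<L/r$ and $s\le j/2$. There are at most $H$ such values, with $\sum s\le2L/r$ and $\sum1/s\le2L/b$. Since $b\le1+jr$, the total time is $O(L^2(1+1/(jr^2)))$. At its end, $|I|\ge L/r$ or $|I|>j/2$.

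If $|I|\ge L/r$, a member of $I$ is flagged in round $i'$, except with probability $e^{-L}$. Otherwise $j/2<|I|<L/r$. Each remaining agent then joins in a given round with probability at least $\frac r2\min\{1,jr/2\}\ge jr^2/(4L)$. After $\lceil4L^2/(jr^2)\rceil$ further rounds all $j$ agents are informed, except with probability $Ke^{-L}$, and one of them is flagged in the $j$-meeting $i'$. Adding the failure probabilities proves the claim.
\end{proof}

\noindent{\bf Groups and time scales.}
Let $\bar a\eqdef H-2$ and $g_a\eqdef2^a$ for $0\le a\le\bar a$. Partition the agents into the groups $\cG_a\eqdef\{g_a,\ldots,2g_a-1\}$ for $a<\bar a$, and $\cG_{\bar a}\eqdef\{g_{\bar a},\ldots,K\}$. Then $|\cG_a|\le3g_a$ and $|\cG_{\bar a}|\ge K/2$.

Put $D_a\eqdef C_1L^3/\Lambda_{g_a}$, where $C_1$ is a large constant that does not depend on $C_0$. These numbers are nonincreasing in $a$. A \emph{tick} consists of $h$ rounds, where $h$ is the least multiple of $8$ not below $\max_aD_a\sqrt{g_a/K}$. Writing $\lceil x\rceil_2$ for the least element of $\{1,2,4,\ldots\}$ not below $x$, define:
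\begin{align}
n_*\eqdef\lceil D_0/h\rceil_2,\qquad n_a\eqdef\min\big\{n_*,\lceil\sqrt{K/g_a}\rceil_2\big\},\qquad B_a\eqdef\log_2(n_*/n_a).
\end{align}
Since $D_0/h\le\sqrt K$, these choices satisfy:
\begin{align}\label{eq:scales}
n_ah\ge D_a,\qquad n_a\le2\sqrt{K/g_a},\qquad 2^{B_a}\le2\sqrt{g_a},\qquad D_0\le n_*h\le h+2D_0 .
\end{align}

\noindent{\bf Queries.}
A query of level $l\in\{0,\ldots,B_a\}$ to group $a$ occupies $2^ln_a$ consecutive ticks. It names at most two points, which are linear combinations of gradients returned by queries that have already ended. Its \emph{ideal result} is as follows.
\begin{itemize}
\item If $l=B_a$, the query is \emph{full}. It returns the gradients of all agents of $\cG_a$ at the named points.
\item If $l<B_a$, it returns $2^l$ random subsets of $\cG_a$, with the gradients of their members at the named points. Each agent belongs to each subset with probability $2^l/(4g_a)$, independently across agents, subsets, and queries.
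\end{itemize}

\begin{lemma}[\textbf{Simulation of queries}]\label{lem:sim}
Fix a timetable of queries within $R$ rounds. Suppose that the queries to each group can be assigned to $2H$ lines, with no overlap in time on any line. Then an algorithm obeying Assumption~\ref{as:alg} can be coupled with the ideal run so that, except with probability $8KHR^2e^{-L/8}$, all results agree and every agent addressed by a full query learns its points. A participant evaluates at most $4H$ gradients per round.
\end{lemma}

\begin{proof}
\emph{Routes.} Fix $a$ and write $g=g_a$. By \eqref{eq:Lambda} and $\sum_{j\le K}1/j\le H$, some $j$ satisfies $2jr_j\min\{2r_j,\alpha_g\}\ge\Lambda_g/H$. Since also $\alpha_g\ge\Lambda_g$, this $j$ obeys:
\begin{align}\label{eq:route}
jr_j^2\ge\frac{\Lambda_g}{4H},\qquad \alpha_g\rho_j\ge\frac{\Lambda_g}{4H}.
\end{align}
Let $j_a$ be the largest $j$ satisfying the first inequality. It satisfies the second as well, because $\rho_j$ is nondecreasing. It also satisfies $\rho_{j_a}\ge\Lambda_g/(8H)$. Moreover $j_a\ge j_{\bar a}$, so every $j_{\bar a}$-meeting is a $j_a$-meeting.

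We require two properties of the first $R$ rounds, for every $a$:
\begin{itemize}
\item[(i)] Each $j_a$-meeting reaches every $j_a$-meeting that is at least $D_a/8$ rounds later.
\item[(ii)] Each interval of $W\ge D_a/8$ rounds contains at least $\rho_{j_a}W/2$ rounds that are $j_a$-meetings.
\end{itemize}
For large $C_1$, Lemma~\ref{lem:spread} and the Chernoff bound give both properties outside an event of probability at most $HR^2(3K+1)e^{-L/8}$. This event depends only on the carrier flags. Condition on carrier flags outside it.

\emph{Protocol.} A query to group $a$ that is not full uses the route $e=a$. A full query uses the route $e=0$. In both cases its length is $W\ge D_e$ rounds, by \eqref{eq:scales}. An addressed agent \emph{responds} if it raises the flag of the query's line at a $j_e$-meeting in the second quarter of the query, and again at a $j_e$-meeting in the third quarter. At the first of these meetings it computes the query points from the records. At the second it supplies its gradients, evaluated in the local phase of that round. It attaches a uniform random number, drawn once for this query. The result of the query will be a fixed function of the records of the $j_e$-meetings in these two quarters.

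We check by induction that responding agents know the points. By (i), the last quarter of any query is long enough for the records defining its result to reach every $j_{\bar a}$-meeting after its end. By (ii), the first eighth of a new query contains a $j_{\bar a}$-meeting, which therefore holds all earlier results. By (i) again, that meeting reaches every $j_e$-meeting in the second quarter.

\emph{Law of the results.} Responses of different agents, or to different queries, depend on disjoint sets of line flags. They are therefore independent. The response probability $\pi_k$ of agent $k$ can be computed from the numbers of meetings in the two quarters, which are in the records. Every addressed agent has $k\ge g_e$, and so $q_k\ge\alpha_{g_e}/\sqrt{g_e}$. By (ii) and \eqref{eq:route}:
\begin{align}
\pi_k\ge\big(1-\exp(-x)\big)^2,\qquad x\eqdef\frac{\rho_{j_e}W}{8}\cdot\frac{q_k}{4H}\ge\frac{W\Lambda_{g_e}}{128H^2\sqrt{g_e}}\ge\frac{LW}{D_e\sqrt{g_e}},
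\end{align}
provided that $C_1\ge128$.

For a full query, $x\ge L$. The probability that any agent misses any full query is thus at most $4KHRe^{-L}$.

For a query of level $l<B_a$, we have $2^l\le\sqrt{g_a}$ and $x\ge2^l/\sqrt{g_a}$, so $\pi_k\ge4^l/(4g_a)$. In the ideal result, agent $k$ belongs to at least one subset with some probability $\pi^*\le4^l/(4g_a)$. Using the attached random number, retain its response with probability $\pi^*/\pi_k$. If it is retained, draw its $2^l$ memberships from the ideal law conditioned on at least one membership. Otherwise, or if there is no response, give it none. This reproduces the ideal law exactly.

When the required properties fail, agents may replace unavailable vectors by zero. Adding the failure probabilities completes the proof.
\end{proof}

\subsection{Convergence Analysis}

We next design a method for the ideal queries. There are two obstacles. Few agents answer a short query, so we use reference points of all ages and sample the older ones more heavily. In addition, the less active groups accept no short queries, so each group runs at its own pace and the groups are coupled through a common sequence. Let:
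\begin{align}
f_a\eqdef\frac1K\sum_{k\in\cG_a}J_k,\qquad \tau\eqdef\frac1{15\sqrt\kappa},\qquad \tau_a\eqdef n_a\tau,\qquad \gamma\eqdef54\delta\tau^2 .
\end{align}
By \eqref{eq:scales}, $\nabla f_a$ is $12\delta/n_a^2$-Lipschitz. Let $N$ be the least multiple of $2n_*$ not below $120H\sqrt\kappa$.

\medskip\noindent{\bf One stage.}
A stage maps points $(w^a)_{a\le\bar a}$ to new points $(w^a_+)_{a\le\bar a}$. It has $n_*$ preparatory ticks, numbered negatively, followed by $N$ working ticks. For group $a$, \emph{shift} $m$ consists of the ticks $mn_a,\ldots,(m+1)n_a-1$.

Each group has two copies of the recursion below, indexed by $o\in\{0,1\}$. Step $s$ of copy $o$ is \emph{on duty} in shift $2s+o$, for $0\le s<N/(2n_a)$. One copy can thus wait for its gradients while the other is on duty.

We suppress the indices $a$ and $o$ on the iterates. A copy starts from $y_0=w^a$ and $z_0=w^{\bar a}$, with $x_s=w^a$ for $s<0$. At level $l$, \emph{block} $b$ consists of the steps $b2^l,\ldots,(b+1)2^l-1$. For $1\le l\le B_a$ and $s$ in block $b$, let $v_{l,s}$ be the average of the points $x_{s'}$ over block $b-2$. Also let $v_{0,s}\eqdef x_s$. The point $x_s$ is the solution of:
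\begin{align}\label{eq:x}
\tau_a(z_s-x_s)+(y_s-x_s)+\sum_{l=1}^{B_a}2^{-l}(v_{l,s}-x_s)=0 .
\end{align}
For each level $l$ and each of its blocks, the copy makes one query of level $l$. The query names $v_{l,s}$, and also $v_{l+1,s}$ if $l<B_a$. Both points are constant on the block. When $l<B_a$, the $2^l$ returned subsets are assigned to the steps of the block and denoted by $\mathcal S_{l,s}$. The gradient estimate is:
\begin{align}\label{eq:est}
d_s\eqdef\nabla f_a(v_{B_a,s})+\sum_{l=0}^{B_a-1}\frac{4g_a}{2^lK}\sum_{k\in\mathcal S_{l,s}}\big(\nabla J_k(v_{l,s})-\nabla J_k(v_{l+1,s})\big).
\end{align}
In working tick $t$, each group $a$ has exactly one step on duty. Denote its pair $(z_s,d_s)$ by $(z^{a,t},d^{a,t})$, and let:
\begin{align}\label{eq:u}
u_t\eqdef\argmin_u\sum_{a=0}^{\bar a}\Big(\tau\langle d^{a,t},u\rangle+\frac\gamma{n_a}\|u-z^{a,t}\|^2\Big).
\end{align}
At the end of the shift of step $s$, the copy sets:
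\begin{align}\label{eq:zy}
z_{s+1}=\frac1{n_a}\sum_{t\text{ in the shift}}u_t,\qquad y_{s+1}=x_s+\tau_a(z_{s+1}-z_s).
\end{align}
The output $w^a_+$ is the average of $x_s$ over all $N/n_a$ steps of the two copies.

\medskip\noindent{\bf Timetable.}
The query for block $b$ of level $l$ occupies the $2^l$ shifts just before the first step of that block goes on duty. It therefore starts with shift $(2b-1)2^l+o$, which lies within the stage. The point $x_s$ is determined by the start of shift $2s-1+o$. For $l=0$, this is exactly when the query at $x_s$ starts. Every other point named for block $b$ of level $l$ involves only steps before $(b-1)2^l$, and so is determined in time.

Queries of the same copy and level do not overlap. By \eqref{eq:scales}, $B_a\le1+a/2\le H/2$, so $2(B_a+1)\le2H$ lines suffice. All vectors are linear combinations of returned gradients. Hence Lemma~\ref{lem:sim} applies to any sequence of stages started from zero.

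To measure progress, define the nonnegative convex functions:
\begin{align}
F_a(w)\eqdef f_a(w)-f_a(w^\star)-\langle\nabla f_a(w^\star),w-w^\star\rangle .
\end{align}
Since $|\cG_{\bar a}|\ge K/2$, strong convexity gives:
\begin{align}\label{eq:sc}
F_{\bar a}(w)\ge\frac\nu4\|w-w^\star\|^2 .
\end{align}

\begin{lemma}[\textbf{Contraction in one stage}]\label{lem:stage}
With ideal queries and given starting points:
\begin{align}
\E\sum_aF_a(w^a_+)\le\frac12\sum_aF_a(w^a).
\end{align}
\end{lemma}

\begin{proof}
\emph{Gradient noise.} Fix a copy of group $a$ and write $F=F_a$. Define:
\begin{align}
\zeta_s\eqdef d_s-\nabla f_a(x_s),\qquad
\Gamma_{l,s}\eqdef F(v_{l,s})-F(x_s)-\langle\nabla F(x_s),v_{l,s}-x_s\rangle .
\end{align}
The points $z_s$, $x_s$, and $v_{l,s}$ depend only on subsets belonging to steps, of any group, that went on duty before step $s$. Let $\E_s$ denote expectation given those subsets. The subsets $\mathcal S_{l,s}$ are independent of them. The mean of \eqref{eq:est} therefore telescopes, and $\E_s\zeta_s=0$.

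By \eqref{eq:coco}, $\frac1K\sum_{k\in\cG_a}\|\nabla J_k(v_{l,s})-\nabla J_k(x_s)\|^2\le2\delta\Gamma_{l,s}$. Using independence, $\Gamma_{0,s}=0$, and $g_a/K\le4/n_a^2$:
\begin{align}
\E_s\|\zeta_s\|^2&\le\sum_{l=0}^{B_a-1}\frac{4g_a}{2^lK^2}\sum_{k\in\cG_a}\|\nabla J_k(v_{l,s})-\nabla J_k(v_{l+1,s})\|^2\notag\\
&\le\frac{16\delta g_a}{K}\sum_{l=0}^{B_a-1}2^{-l}(\Gamma_{l,s}+\Gamma_{l+1,s})
\le\frac{192\delta}{n_a^2}\sum_{l=1}^{B_a}2^{-l}\Gamma_{l,s}.\label{eq:var}
\end{align}

\emph{One copy.} Write $\Delta_s\eqdef z_{s+1}-z_s$. From \eqref{eq:x}, convexity, and $F(w^\star)=0$:
\begin{align}\label{eq:i1}
\tau_a\langle\nabla F(x_s),z_s-w^\star\rangle\ge\tau_aF(x_s)+F(x_s)-F(y_s)+\sum_{l=1}^{B_a}2^{-l}\big(F(x_s)-F(v_{l,s})+\Gamma_{l,s}\big).
\end{align}
From \eqref{eq:zy} and the smoothness of $f_a$:
\begin{align}\label{eq:i2}
\tau_a\langle\nabla F(x_s),\Delta_s\rangle\ge F(y_{s+1})-F(x_s)-6\delta\tau^2\|\Delta_s\|^2 .
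\end{align}
From $\E_s\zeta_s=0$ and Young's inequality:
\begin{align}\label{eq:i3}
\tau_a\E\langle\zeta_s,z_{s+1}-w^\star\rangle=\tau_a\E\langle\zeta_s,\Delta_s\rangle\ge-\frac{n_a^2}{192\delta}\E\|\zeta_s\|^2-48\delta\tau^2\E\|\Delta_s\|^2 .
\end{align}
Add \eqref{eq:i1}--\eqref{eq:i3} in expectation. By \eqref{eq:var}, the terms $\Gamma_{l,s}$ absorb the noise. The quantity:
\begin{align}
X_s\eqdef\tau_a\langle d_s-\nabla f_a(w^\star),z_{s+1}-w^\star\rangle+\gamma\|\Delta_s\|^2
\end{align}
therefore satisfies:
\begin{align}\label{eq:step}
\E X_s\ge\E\Big[\tau_aF(x_s)+F(y_{s+1})-F(y_s)+\sum_{l=1}^{B_a}2^{-l}\big(F(x_s)-F(v_{l,s})\big)\Big].
\end{align}
The number of steps is a multiple of $2^{B_a}$. Jensen's inequality on each block, with $F\ge0$, gives $\sum_sF(v_{l,s})\le2^{l+1}F(w^a)+\sum_sF(x_s)$. Summing \eqref{eq:step} and using $1+2B_a\le H+1$, we find:
\begin{align}\label{eq:copy}
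\tau_a\sum_s\E F(x_s)\le(H+1)F_a(w^a)+\sum_s\E X_s .
\end{align}

\emph{Coupling the copies.} The function minimized in \eqref{eq:u} is quadratic, and $\sum_a\nabla f_a(w^\star)=0$. Comparing its values at $u_t$ and $w^\star$ gives the identity:
\begin{align}
\sum_a\Big[\tau\langle d^{a,t}-\nabla f_a(w^\star),u_t-w^\star\rangle+\frac\gamma{n_a}\big(\|u_t-z^{a,t}\|^2+\|u_t-w^\star\|^2-\|z^{a,t}-w^\star\|^2\big)\Big]=0 .
\end{align}
Sum over the working ticks, and collect the terms of each group by shifts. By Jensen's inequality and \eqref{eq:zy}, the shift of step $s$ contributes at least $X_s+\gamma\|z_{s+1}-w^\star\|^2-\gamma\|z_s-w^\star\|^2$. These distances telescope within each of the $2(H-1)$ copies. Using \eqref{eq:sc} and $4\gamma/\nu=216/225<1$:
\begin{align}\label{eq:couple}
\sum_{\text{copies}}\sum_sX_s\le2(H-1)\gamma\|w^{\bar a}-w^\star\|^2\le2(H-1)F_{\bar a}(w^{\bar a}).
\end{align}
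Now sum \eqref{eq:copy} over all copies. By convexity, the left side is at least $\tau N\,\E\sum_aF_a(w^a_+)$. By \eqref{eq:couple}, the right side is at most $4H\sum_aF_a(w^a)$. Since $\tau N\ge8H$, the claim follows.
\end{proof}

\begin{theorem}[\textbf{Matching upper bound}]\label{thm:upper}
Under Assumptions \ref{as:risk}--\ref{as:alg}, and for $\epsilon\le1/(K\kappa)$:
\begin{align}
R^\star(\epsilon)\le C\lambda^4\,\cR\ln\frac1\epsilon,\qquad \lambda=\ln\frac{K\kappa\ln(1/\epsilon)}{q_1}.
\end{align}
The algorithm uses $O(\ln K)$ gradient evaluations per participation.
\end{theorem}

\begin{proof}
Start from $w^a=0$ for all $a$. Then $\sum_aF_a(0)=J(0)-J(w^\star)\le\frac\delta2\|w^\star\|^2$. Run $\lceil\log_2(16\kappa/\epsilon)\rceil$ stages. By Lemma~\ref{lem:stage} and \eqref{eq:sc}, the final point of the ideal run satisfies $\E\|w^{\bar a}-w^\star\|^2\le\frac\epsilon8\|w^\star\|^2$. It thus has the required accuracy with probability at least $7/8$. Send this point to every group in one last full query, and let each agent output it.

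A stage lasts at most $3n_*+120H\sqrt\kappa$ ticks. Both $h\sqrt\kappa$ and $D_0$ are $O(L^3\cR)$. By \eqref{eq:scales}, the total number of rounds is therefore $R=O(L^4\cR\ln(1/\epsilon))$.

Since $\cR\le2\sqrt\kappa/q_1^2$, we have $\ln(8KHR^2)=O(\lambda+\ln L)$, with a constant that does not depend on $C_0$. For large $C_0$, the failure probability in Lemma~\ref{lem:sim} is thus at most $1/8$. This establishes \eqref{eq:goal}.
\end{proof}

Theorem~\ref{thm:lower} allows any number of local updates, while Theorem~\ref{thm:upper} uses logarithmically many exact gradients per participation. In the worst case, further local work can therefore save only logarithmic factors in the number of rounds.

\section{Illustrative Cases}

We evaluate \eqref{eq:R} for three choices of the probabilities. The conclusions about rounds hold up to the logarithmic factors in the two theorems.

\medskip\noindent{\bf Case 1: equal probabilities.}
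If $q_k=q$ for all $k$, then $\Lambda_g=\min\{1,q\sqrt g,Kq^2\}$. Let $m=Kq$ be the expected number of participants. Since $1/(q\sqrt K)\le1+1/(Kq^2)$:
\begin{align}\label{eq:equal}
\cR\asymp\frac Km+\sqrt\kappa\Big(1+\frac K{m^2}\Big).
\end{align}
Suppose that $\kappa\ge K$. Below $m=\sqrt K$, doubling the participation divides $\cR$ by about four. From $m=\sqrt K$ on, the network is as fast as with full participation. The threshold is that of the birthday problem, since two given rounds share $m^2/K$ agents on average.

\medskip\noindent{\bf Case 2: an intermittent server.}
Let one agent have probability $s\ge q$ and all others probability $q$, with $1/K\le q\le1/\sqrt K$. Put $\beta\eqdef q\sqrt K$. For $g<K$ we have $\alpha_g=q\sqrt g$, and $\Lambda_g/\alpha_g$ is nonincreasing. The ratio $\sqrt{g/K}/\Lambda_g$ is therefore largest at $g=K-1$, up to a constant factor. Since $\Lambda_{K-1}\asymp\beta^2+s\min\{s,\beta\}$:
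\begin{align}
\cR\asymp\frac1q+\frac{\sqrt\kappa}{\beta\max\{\beta,s\}}.
\end{align}
A permanent server, $s=1$, gives the factor $1/\beta$ familiar from minibatch Katyusha. With no server the factor is $1/\beta^2$. Removing the server thus squares the slowdown that partial participation causes in the $\sqrt\kappa$ term. An intermittent server improves the order of $\cR$ only if it is more than $\sqrt K$ times as active as an ordinary agent.

\medskip\noindent{\bf Case 3: a group as the bottleneck.}
Give $\lfloor K^{0.8}\rfloor$ agents probability $K^{-1}$, one agent probability $K^{-0.2}$, and the rest probability $K^{-0.9}$. Substitution in \eqref{eq:Lambda} gives the following orders:
\begin{center}
\begin{tabular}{c|ccc}
$g$&$1$&$\lfloor K^{0.8}\rfloor$&$\lfloor K/2\rfloor$\\\hline
$\alpha_g$&$K^{-1}$&$K^{-0.6}$&$K^{-0.4}$\\
$\Lambda_g$&$K^{-1}$&$K^{-0.8}$&$K^{-0.6}$\\
$\sqrt{g/K}/\Lambda_g$&$K^{0.5}$&$K^{0.7}$&$K^{0.6}$
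\end{tabular}
\end{center}
For $\kappa\ge K$, the intermediate group imposes a polynomially larger cost than either the least active agent or the slower half of the network. The maximum over $g$ in \eqref{eq:R} therefore cannot be reduced to its extreme terms.

\section{Conclusion}

For linear-span algorithms in the federated model of \cite{RYS24}, the number of rounds needed for high accuracy is $\cR\ln(1/\epsilon)$ up to logarithmic factors, for all positive participation probabilities. The least active agent accounts for only one term of $\cR$. The other terms measure how quickly groups of agents can relay information, and for equal probabilities they produce a threshold at $\sqrt K$ participants. The matching algorithm uses exact gradients, knows the probabilities, and forwards long messages, so it does not settle the cost in bandwidth. We leave open whether one vector per message suffices, and how \eqref{eq:R} changes on sparse graphs or with gradient noise.

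\end{document}
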